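# Methods with Successive and Parallel Approximations of the Inverse Operator at Singular Solutions of Corank One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inverse-free Gauss-Newton type methods at a zero-residual solution of finite order where the Jacobian has corank one. Except in one parameter range, we prove that the unmodified successive method converges from an open set of initial pairs $(x_0,A_0)$, and we find its rate. At a typical zero of order $p\ge3$, the error is asymptotic to $Ck^{-3/(2p-4)}$ with an explicit $C$. This includes a problem on which the Gauss-Newton method converges from no starting point. Under stability and descent conditions, we also prove a lower bound for successive and parallel methods started near the floor of the valley, and the successive method attains it.

## 1 Introduction

We consider the nonlinear least squares problem

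$$\min_{x\in\mathbb R^n} f(x):=\tfrac12F(x)^TF(x),\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^m$ and $m\ge n\ge2$. Write $J=F'$ and $H=J^TJ$. Iakymchuk and Shakhno [1] replace $H(x_k)^{-1}$ in the Gauss-Newton method by a matrix $A_k$, which receives one Schulz correction [2] per iteration, as in Ulm's method [3]. The corrections are made successively or in parallel; see also [4]. The theorem in [1] shows that $A_k\to H(x^*)^{-1}$, and the approach is recommended there for problems whose inverse cannot be computed. We ask what these methods do when $H(x^*)^{-1}$ does not exist.

Earlier inverse-free methods for singular problems approximate a pseudoinverse [5] or add a regularization term [6]. Newton-type methods converge linearly at singular zeros under regularity conditions [7–9], but Newton's method can fail at irregular zeros [10]. The Levenberg-Marquardt method converges under Hölder error bounds and Łojasiewicz inequalities [11], and the multiplicity structure can be used to restore fast convergence [12]. Both approaches solve linear systems. The adaptive gradient method of [13] is analyzed under quartic growth of $f$, which is the case $p=2$ below. We know of no earlier convergence theorem for the methods of [1] at an isolated singular zero.

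Our study covers zeros of every finite order. In the main case, $A_k$ ceases to approximate $H(x_k)^{-1}$. The bending of the valley of $f$ limits the growth of $A_k$, and the rescaled iteration approaches a cycle of period two that does not depend on $F$. The mean step is

$$0.4783\,\bigl(\text{slope}/\text{curvature}^2\bigr)^{1/3}.$$

It is well known that a curved valley limits the length of straight steps; see, for example, [14]. Here the Schulz correction finds this length without a line search or a damping parameter. The effect resembles the self-stabilization of gradient descent [15].

## 2 Methods with Successive and Parallel Approximations and their Convergence at Singular Solutions

The method with successive approximation is

$$x_{k+1}=x_k-A_kJ(x_k)^TF(x_k),\tag{2}$$

$$A_{k+1}=A_k[2E-H(x_{k+1})A_k],\qquad k=0,1,2,\dots,\tag{3}$$

where $E$ is the identity matrix. All matrices $A_k$ are taken symmetric.

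Assume that $F$ is $C^\infty$ near $x^*=0$, that $F(0)=0$, and that $\ker J(0)$ is spanned by a unit vector $v$. Put $W=v^\perp$. Since $H(0)$ is positive definite on $W$, the implicit function theorem gives a smooth curve

$$c(s)=sv+y(s),\qquad y(s)\in W,\qquad \nabla f(c(s))\perp W,\tag{4}$$

with $y(s)=O(s^2)$. The point $c(s)$ minimizes $f$ locally on $sv+W$. We call this curve the *valley*; it is the Morse ravine of [13].

We assume that $\Phi(s)=F(c(s))$ vanishes to a finite order $p$. For analytic $F$, this means that the zero is isolated. Then

$$\Phi(s)=as^p+O(s^{p+1}),\qquad F(sv)=bs^\nu+O(s^{\nu+1}),$$

with $a,b\ne0$ and $2\le\nu\le p$. The typical case is $\nu=2$, that is, $F''(0)[v,v]\neq0$. Let $b_\parallel$ be the orthogonal projection of $b$ onto the range of $J(0)$, and put

$$\theta=\frac{\|a\|}{\|b_\parallel\|}\in(0,\infty],\qquad \Gamma=\gamma\left(\frac{p\,\theta^2}{\nu^2(\nu-1)^2}\right)^{1/3}.$$

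Here $\gamma\approx0.4783$ is the absolute constant of Lemma 3.1. If $\nu<p$, then $b_\parallel=b$.

**Theorem 2.1** *Under the above assumptions, there are $0<\theta_0<\theta_1<\infty$, depending only on $n$ and $p$, with the following property. In each case below, there is an open set of pairs $(x_0,A_0)$ from which the method (2)-(3) converges to $x^*=0$. In this set $A_0$ is symmetric positive definite, and $x_0$ can be arbitrarily close to $0$.*

*(a) If $\nu<p$, then*

$$\|x_k\|\sim(\lambda\Gamma k)^{-1/\lambda},\qquad \lambda=\tfrac23(p-\nu),$$

*and the smallest eigenvalue of $A_kH(x_{k+1})$ tends to zero.*

*(b) If $\nu=p$ and $\theta<\theta_0$, the convergence is linear, and $\|x_{k+2}\|/\|x_k\|=1-2\Gamma+O(\theta)$ for large $k$.*

*(c) If $\nu=p$ and $\theta>\theta_1$, the convergence is linear, and $\|x_{k+1}\|/\|x_k\|=q_p+O(1/\theta)+o(1)$. Here $q_p$ is the unique root in $(1-1/p,1)$ of*

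$$q^{2p-2}\bigl[2-p(1-q)q^{2p-2}\bigr]=1.\tag{5}$$

*The constants in the $O$-terms depend only on $n$ and $p$.*

For example, $q_2\approx0.7617$. The initial sets are constructed in the proof: $x_0$ is near the valley, and $A_0$ is near an explicit matrix. We do not claim convergence from a full neighborhood of $x^*$. The case $\nu=p$, $\theta_0\le\theta\le\theta_1$ remains open.

We next ask whether parallel approximation can improve the exponent in (a). Let stage $k$ lead from $x_k$ to $x_{k+1}$ by $m_k\ge1$ steps

$$x\mapsto x-\tau A_k\nabla f(x),\qquad 0<\tau\le1,\tag{6}$$

where $\tau$ may change from step to step, and let

$$A_{k+1}=A_k[2E-H(\hat x_k)A_k].\tag{7}$$

Either $\hat x_k=x_{k+1}$ for all $k$ (successive approximation), or $\hat x_k=x_k$ for all $k$ (parallel approximation). With $\tau=1$, the second choice gives the synchronous method of [1] when $m_k=1$, and the asynchronous method for general $m_k$.

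Fix $\beta\in[1,2)$ and $\sigma>0$. We call a run *admissible* if:

- $A_0$ is positive definite;
- the eigenvalues of $A_0H(x_0)$ and of every $A_kH(\hat x_k)$ are at most $\beta$;
- every step (6) decreases $f$ by at least $\sigma\tau\nabla f(x)^TA_k\nabla f(x)$.

The bound $2$ is natural, since an eigenvalue of $A_kH(\hat x_k)$ that reaches $2$ destroys positive definiteness in (7).

**Theorem 2.2** *Let $\nu<p$ and $C_0>0$. There are $r,c_0>0$ such that the following holds. Suppose that a run is admissible through stage $K$, that $\|x_k\|\le r$ for $k\le K$, and that*

$$x_0\neq0,\qquad \|F(x_0)\|\le C_0\|x_0\|^p,\qquad \|x_K\|\le\tfrac12\|x_0\|.$$

*Then the number of steps $N=m_0+\dots+m_{K-1}$ satisfies*

$$NK^2\ge c_0\|x_0\|^{-2(p-\nu)}.\tag{8}$$

*The sequences of Theorem 2.1(a), started at any sufficiently late index, are admissible with $\beta=1.8$ and $\sigma=1/2$. They satisfy the residual bound with $C_0=2\|a\|$ and attain (8) up to a constant factor.*

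Thus, under these hypotheses, halving the error with at most $M$ steps per stage takes at least a constant times $M^{-1/3}\|x_0\|^{-\lambda}$ stages. We make no convergence claim for the parallel methods.

## 3 Proofs

### 3.1 The limit iteration

Let $e_i$ denote coordinate vectors, and let $\Pi=\operatorname{diag}(1,\dots,1,0)$. For $g>0$, define a map $T$ on pairs $Y=(\mathcal A,\rho)$, where $\mathcal A$ is a symmetric $n\times n$ matrix and $\rho\in\mathbb R^{n-1}$, by

$$\begin{gathered}\binom uh=-\mathcal A\binom{\rho}{-g},\qquad \rho_+=\rho+u-\tfrac12h^2e_1,\\ G=E-he_1e_n^T,\qquad \tilde{\mathcal A}=G\mathcal AG^T,\qquad \mathcal A_+=2\tilde{\mathcal A}-\tilde{\mathcal A}\Pi\tilde{\mathcal A}.\end{gathered}\tag{9}$$

**Lemma 3.1** *There is an absolute constant $g\approx0.09525$ for which $T$ has a cycle $Y_0,Y_1$ with positive definite matrices, such that the spectral radius of $(T^2)'(Y_0)$ is less than one. The steps $h_0,h_1$ of this cycle do not depend on $n$, and*

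$$\gamma:=\tfrac12(h_0+h_1)g^{-1/3}\approx0.4783.$$

*Proof.* **Existence for $n=2$.** Write

$$\mathcal A=\begin{pmatrix}1/\mu+d^2/V&-d/V\\-d/V&1/V\end{pmatrix},\qquad\mu,V>0.$$

Passing to $\tilde{\mathcal A}$ replaces $d$ by $d+h$. Hence (9) becomes

$$\begin{gathered}h=\frac{g+\rho d}{V},\qquad D=d+h,\qquad \frac1w=2-\frac1\mu-\frac{D^2}V,\\ \mu_+=\frac{\mu+w}2,\qquad \mu_+d_+=\frac{\mu D}2,\qquad \mu_+V_+=\frac{w\mu V}2,\\ \rho_+=\Bigl(1-\frac1\mu\Bigr)\rho-\frac{D^2-d^2}2.\end{gathered}\tag{10}$$

For $t\in[2.01448,\,2.01450]$ and $i=0,1$, define in turn

$$w_0=2t,\quad w_1=\frac2t,\quad \mu_i=\frac{w_i+2w_{1-i}}3,\quad \pi_i=2-\frac1{w_i}-\frac1{\mu_i},\quad z=\sqrt{\frac{t\mu_1\pi_1}{\mu_0\pi_0}},$$

$$D_0=\frac1{\mu_0},\quad D_1=\frac z{\mu_1},\quad d_0=\frac z{2\mu_0},\quad d_1=\frac1{2\mu_1},\quad V_i=\frac{D_i^2}{\pi_i},\quad h_i=D_i-d_i.$$

Let $\rho_0,\rho_1$ solve the linear system

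$$\rho_{1-i}=(1-1/\mu_i)\rho_i-\tfrac12(D_i^2-d_i^2),\qquad i=0,1,$$

and put $g_i=h_iV_i-\rho_id_i$. By substitution, (10) with $g=g_i$ maps state $i$ to state $1-i$.

The difference $g_0-g_1$ lies in $(-7,-5)\cdot10^{-8}$ at the left end of the interval and in $(3,5)\cdot10^{-8}$ at the right end. It therefore vanishes in between, which gives the cycle. Table 1 lists the values.

**Table 1.** The two states. Errors are below $3\cdot10^{-5}$ on the whole interval.

| $i$ | $\mu_i$ | $d_i$ | $V_i$ | $\rho_i$ | $h_i$ | $w_i$ | $g_i$ |
|---|---|---|---|---|---|---|---|
| 0 | 2.00486 | 0.31545 | 0.19855 | −0.18657 | 0.18334 | 4.02898 | 0.09525 |
| 1 | 3.01692 | 0.16573 | 0.26580 | −0.16815 | 0.25352 | 0.99281 | 0.09525 |

**Stability for $n=2$.** Let a dot denote a relative variation, so that $\dot\mu=\delta\mu/\mu$. Differentiating (10) gives

$$\dot D=\frac dD\Bigl[\dot d+\frac\rho V(\dot d+\dot\rho)\Bigr]-\frac hD\dot V,\qquad \dot w=w\Bigl[\frac{D^2}V(2\dot D-\dot V)-\frac{\dot\mu}\mu\Bigr],$$

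$$\dot\mu_+=\frac{\mu\dot\mu+w\dot w}{\mu+w},\qquad \dot d_+=\dot D+\dot\mu-\dot\mu_+,\qquad \dot V_+=\dot V+\dot w+\dot\mu-\dot\mu_+,$$

$$\rho_+\dot\rho_+=\rho\bigl[(1-1/\mu)\dot\rho+\dot\mu/\mu\bigr]-D^2\dot D+d^2\dot d.$$

Order the variables as $(\dot\mu,\dot d,\dot V,\dot\rho)$. Applying these formulas at state 0 and then at state 1 gives a matrix $L$ whose entries are within $0.005$ of

$$\hat L=\begin{pmatrix}-0.627&0.160&-2.935&-1.785\\-0.229&0.122&-0.827&-0.440\\0.152&0.089&1.095&0.752\\-0.119&-0.190&-0.915&-0.215\end{pmatrix}.$$

Use the vector norm $\max\{|\xi_1|/2,|\xi_2|,|\xi_3|,|\xi_4|\}$. Then $\|\hat L\|<3.07$ and $\|L-\hat L\|\le0.025$. The weighted absolute row sums of $\hat L^2$ are below $0.58$, $0.34$, $0.45$ and $0.74$. Consequently,

$$\|L^2\|\le0.74+2\cdot3.07\cdot0.025+0.025^2<0.9.$$

**The case $n>2$.** Place the planar cycle in coordinates $1$ and $n$. Complete $\mathcal A$ by an identity block and $\rho$ by zeros. This is a cycle of (9).

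To first order, the new variables do not affect the planar ones, and variations of the identity block are mapped to zero. For $1<j<n$, the pair $(\xi,\eta)=(\delta\mathcal A_{1j},-\delta\mathcal A_{nj})$ obeys

$$\xi_+=\Bigl(\frac1w-1\Bigr)(\xi+h\eta),\qquad \eta_+=\eta-\frac DV(\xi+h\eta).$$

The new value of $\delta\rho_j$ depends only on $\xi$ and $\eta$. The two-step matrix for $(\xi,\eta)$ has entries within $0.005$ of

$$\begin{pmatrix}-0.010&0.000\\-0.322&0.541\end{pmatrix},$$

so its absolute row sums are below $0.9$. The full derivative is block triangular, and all its diagonal blocks are stable. ∎

### 3.2 Reduction to the limit iteration

Consider any smooth curve of the form (4); in this subsection it need not end at a singular zero. Put $\varphi=f\circ c$ and $\kappa=\|J(c)c''\|$, and suppose that $\varphi'<0$ and $\kappa>0$. These two functions measure the slope and the curvature.

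Choose a smooth $n\times(n-1)$ matrix $B(s)$ with columns in $W$, such that $J(c)B$ has orthonormal columns and $c''=\kappa Be_1$. Define

$$\ell=\Bigl(\frac{-\varphi'}{g\kappa^2}\Bigr)^{1/3},\qquad Z=\Bigl[B,\ \frac{c'}{\kappa\ell}\Bigr].$$

We use coordinates $(s,Y)=(s,\mathcal A,\rho)$ given by

$$x=c(s)+\kappa\ell^2B\rho,\qquad A=Z\mathcal AZ^T.\tag{11}$$

Suppose that a constant $C$ bounds $\|B\|$, $\|B'\|$, $\|c'\|$ and $\kappa$. Suppose that it also bounds $F$ and its first three derivatives within distance $1/C$ of the curve. With a sufficiently large $\Lambda=\Lambda(C,n)$, set

$$\varepsilon(s)=\Lambda(\ell+\|\Phi\|)+|\ell'|+\frac{\ell|\kappa'|}\kappa+\frac{\|\Phi'\|}{\kappa\ell}.$$

**Lemma 3.2** *Let $Y$ be near $Y_0$ or $Y_1$, and let $\varepsilon(\cdot)\le\epsilon$ on $[s,s+\ell(s)]$, with $\epsilon$ small. One iteration of (2)-(3) gives*

$$s_+=s+\ell(s)\bigl(h(Y)+O(\epsilon)\bigr),\qquad Y_+=T(Y)+O(\epsilon).$$

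*The constants and the smallness requirements depend only on $n$.*

*Proof.* Below, every factor that depends on $C$ multiplies $\ell$ or $\|\Phi\|$, and is absorbed by $\Lambda$. Functions without an argument are evaluated at $s$.

On $[s,s+\ell]$, the functions $\ell$ and $\kappa$ change by factors $1+O(\epsilon)$. Every $y\in W$ equals $B\zeta$ with $\|\zeta\|=\|J(c)y\|$. Hence, for $s'$ in this interval,

$$B(s')=B\,(E+O(\epsilon)),\qquad c''(s')=\kappa B\,(e_1+O(\epsilon)).\tag{12}$$

Differentiating (4) gives $\nabla^2f(c)c'\perp W$. Also, $B^T\nabla^2f(c)B=E+O(\epsilon)$, because $\|\nabla^2f(c)-H(c)\|\le C\|\Phi\|$. Taylor's formula at $c$ therefore yields

$$B^T\nabla f(x)=\kappa\ell^2(\rho+O(\epsilon)),\qquad c'^T\nabla f(x)=\kappa^2\ell^3(-g+O(\epsilon)).\tag{13}$$

In the second formula the linear term vanishes, and the remainder has size $\kappa^2\ell^4$. By (2), (11) and (13),

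$$x_+-x=\kappa\ell^2B(u+O(\epsilon))+\ell(h+O(\epsilon))c'.$$

The component along $v$ gives the formula for $s_+$. Since $h$ is near $h_0$ or $h_1$, we have $0.1\ell\le s_+-s\le0.3\ell$. Integrating (12) twice gives

$$x_+-c(s_+)=\kappa\ell^2B\bigl(\rho+u-\tfrac12h^2e_1+O(\epsilon)\bigr),$$

which proves the formula for $\rho_+$.

Integrating (12) once gives $Z=Z(s_+)(G+O(\epsilon))$. Thus $A$ is represented at $s_+$ by $\tilde{\mathcal A}+O(\epsilon)$. Finally, $J(c)c'=\Phi'$, and $x_+-c(s_+)$ has size $\kappa\ell^2$. Therefore

$$J(x_+)Z(s_+)=[J(c(s_+))B(s_+),\,0]+O(\epsilon),$$

and so

$$Z(s_+)^TH(x_+)Z(s_+)=\Pi+O(\epsilon).\tag{14}$$

Substitution in (3) proves the formula for $\mathcal A_+$. ∎

We also need the standard persistence estimate for an attracting periodic orbit.

**Lemma 3.3** *Let $Y_k$ be a periodic orbit of a smooth map $T$, and let the derivative over one period have spectral radius below one. There are $\chi<1$ and $C_1$ with the following property. For every small $\delta>0$, there are $\epsilon_0>0$ and a neighborhood $U$ of $Y_0$ such that, if $X_0\in U$ and*

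$$\|X_{k+1}-T(X_k)\|\le\epsilon_k\le\epsilon_0\quad\text{whenever }\|X_k-Y_k\|\le\delta,$$

*then $\|X_k-Y_k\|\le\delta$ for all $k$, and*

$$\|X_k-Y_k\|\le C_1\Bigl(\chi^k+\sum_{j<k}\chi^{k-1-j}\epsilon_j\Bigr).\tag{15}$$

*Proof.* For $\chi_0<1$ close to one, the sums

$$|\xi|_k=\sum_{j\ge0}\chi_0^{-j}\|(T^j)'(Y_k)\xi\|$$

define a periodic family of norms with $|T'(Y_k)\xi|_{k+1}\le\chi_0|\xi|_k$. Fix $\chi\in(\chi_0,1)$. Near the orbit,

$$|X_{k+1}-Y_{k+1}|_{k+1}\le\chi|X_k-Y_k|_k+O(\epsilon_k).$$

Both assertions follow by induction. ∎

### 3.3 Proof of Theorem 2.1

Divide the relation $J(c)^T\Phi\perp W$ by $s^p$ and let $s\to0$. This shows that $a$ is orthogonal to the range of $J(0)$. Next,

$$F(sv)=\Phi(s)-J(0)y(s)+O(|s|\,\|y(s)\|).$$

Since $J(0)$ is injective on $W$, it follows that

$$y(s)=y_\nu s^\nu+O(s^{\nu+1}),\qquad J(0)y_\nu=-b_\parallel,\tag{16}$$

and that $b_\parallel=b$ when $\nu<p$. We work with small $s<0$, where $\varphi'\sim p\|a\|^2s^{2p-1}<0$.

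**Cases (a) and (b).** Here $c''=s^{\nu-2}\psi(s)$, with $\psi$ smooth and $\psi(0)\neq0$. Hence $c''/\kappa$ extends smoothly to $s=0$. Gram-Schmidt orthogonalization on $W$, in the inner product given by $H(c(s))$, produces $B$ with the required bounds. Moreover,

$$\kappa=|s|^{\nu-2}\kappa_*(s),\qquad \ell=|s|^{1+\lambda}\ell_*(s),$$

where $\lambda=\tfrac23(p-\nu)$, the functions $\kappa_*,\ell_*$ are smooth and positive, and

$$\kappa_*(0)=\nu(\nu-1)\|b_\parallel\|,\qquad \tfrac12(h_0+h_1)\ell_*(0)=\Gamma.$$

Substituting these expressions gives, as $s\to0^-$,

$$\varepsilon(s)\le C_p\bigl(\theta^{2/3}|s|^\lambda+\theta^{1/3}|s|^{\lambda/2}\bigr)+o(1),$$

with $C_p$ depending only on $p$. Thus $\varepsilon(s)\to0$ in (a), and $\limsup\varepsilon(s)=O(\theta^{1/3})$ in (b).

Choose $\theta_0$ and then $r$ so small that, on $(-r,0)$, we have $\ell(s)<|s|$ and Lemmas 3.2 and 3.3 apply. As the initial set, take the pairs (11) with $s_0\in(-r,0)$ and $Y\in U$. This set is open, and its matrices are positive definite when $U$ is small.

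By induction, the rescaled iterates remain near the cycle, and

$$0.1\,\ell(s_k)\le s_{k+1}-s_k\le0.3\,\ell(s_k).$$

So $s_k$ increases and stays negative. Its limit is $0$, because $\ell>0$ on $(-r,0)$. By (11), $\|x_k\|\sim|s_k|$.

In case (a), (15) shows that the rescaled iterates converge to the cycle. Therefore

$$|s_{k+1}|^{-\lambda}-|s_k|^{-\lambda}=\lambda\ell_*(0)h_{k\bmod2}+o(1).$$

Summation gives $|s_k|^{-\lambda}\sim\lambda\Gamma k$. By (14), $A_kH(x_{k+1})$ is similar to $\tilde{\mathcal A}\Pi+o(1)$. Its eigenvalues are nonnegative and $\Pi$ is singular, so the smallest one tends to zero.

In case (b), (15) gives, for large $k$,

$$|s_{k+1}|/|s_k|=1-\ell_*(0)\bigl(h_{k\bmod2}+O(\theta^{1/3})\bigr).$$

Since $\ell_*(0)=O(\theta^{2/3})$, multiplying two consecutive ratios proves the claim.

**Case (c).** Take any smooth $B$ with columns in $W$ such that $J(c)B$ has orthonormal columns. Replace (11) by

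$$x=c+\|\Phi\|B\rho,\qquad Z=[B,\ c'/\|\Phi'\|],\qquad A=Z\mathcal AZ^T.$$

As $s\to0^-$, the argument for (13) gives $Z^T\nabla f(x)=\|\Phi\|\bigl((\rho,-1)+o(1)\bigr)$. Since $a$ is orthogonal to the range of $J(0)$, we also have $Z^TH(x)Z=E+o(1)$.

Put $(u,h)=-\mathcal A(\rho,-1)$ and $q=1-h/p$, and consider bounded states with $h$ in a compact subset of $(0,1)$. Then $s_+=(q+o(1))s$, because $\|\Phi\|/\|\Phi'\|\sim|s|/p$. By (16),

$$c'(s_+)-c'=\|\Phi'\|B\zeta_1,\qquad c(s_+)-c-(s_+-s)c'=\|\Phi\|B\zeta_2,$$

where $\zeta_1,\zeta_2=O(1/\theta)+o(1)$. Up to errors of this size, the iteration is therefore

$$\rho_+=\frac{\rho+u}{q^p},\qquad \mathcal A_+=2G\mathcal AG-(G\mathcal AG)^2,\qquad G=\operatorname{diag}(1,\dots,1,q^{p-1}).$$

The left side of (5) is below $1$ at $q=1-1/p$ and equals $2$ at $q=1$. So a root exists. It gives the fixed point $\rho=0$, $\mathcal A=\operatorname{diag}(1,\dots,1,h)$, with $h=p(1-q)$.

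Put $\zeta=hq^{2p-2}\in(0,1)$, so that $q^{-(2p-2)}=2-\zeta$. The derivative at the fixed point is triangular. Its nonzero diagonal entries are $(1-\zeta)q^{p-1}$, for the variables $\mathcal A_{in}$ with $i<n$, and

$$\frac{2(1-\zeta)}{2-\zeta}\bigl[1-(2p-2)(1/q-1)\bigr]$$

for $\mathcal A_{nn}$. Bernoulli's inequality gives $(2p-2)(1/q-1)\le1-\zeta$. Hence both numbers lie in $(0,1)$.

In particular, the scalar map $h\mapsto\zeta(2-\zeta)$ has slope below one at each of its fixed points in $(0,1)$. So the root is unique. For large $\theta$ and small $|s_0|$, Lemma 3.3 applies as before and proves (c). ∎

### 3.4 Proof of Theorem 2.2

In this proof, the constants in $\lesssim$ depend only on $F$, $C_0$, $\beta$ and $\sigma$.

**A bound for one stage.** Admissibility gives $A_{k+1}\succeq(2-\beta)A_k\succ0$. We claim that

$$H(x_k),\ H(x_{k+1})\preceq\frac\beta{2-\beta}A_k^{-1},\qquad k<K.$$

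For parallel approximation, this follows from $H(x_j)\preceq\beta A_j^{-1}$ with $j=k,k+1$. For successive approximation, the bounds on $H(x_0)$ and $H(x_{k+1})$ are assumed. For $k\ge1$, the eigenvalues of $A_kH(x_k)$ have the form $\xi(2-\xi)\le1$, which completes the claim.

Let $\Delta_k=x_{k+1}-x_k$ and $\delta_k=f(x_k)-f(x_{k+1})$. The descent condition and the Cauchy-Schwarz inequality give $\Delta_k^TA_k^{-1}\Delta_k\le m_k\delta_k/\sigma$. Thus

$$\|J(x_k)\Delta_k\|+\|J(x_{k+1})\Delta_k\|\lesssim\sqrt{m_k\delta_k}.\tag{17}$$

**The effect of curvature.** Put $R=\|x_0\|$, and write $x_k=c(s_k)+\eta_k$ with $\eta_k\in W$. Near zero,

$$f(c(s)+\eta)\gtrsim s^{2p}+\|\eta\|^2.$$

Since $f$ decreases, $|s_k|\lesssim R$ and $\|\eta_k\|\lesssim R^p$. It follows that $\|J(x_k)c'(s_k)\|\lesssim R^{p-1}$. After changing the sign of $v$ if necessary, $s_0\ge0.9R$ and $s_K\le R/2$.

Consider a stage for which the interval between $s=s_k$ and $s'=s_{k+1}$ meets $[R/2,\,0.9R]$. Put $h=s'-s$. The vectors

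$$z=\Delta_k-hc'(s),\qquad z'=\Delta_k-hc'(s')$$

lie in $W$, where $J$ is uniformly injective. By (17),

$$\|z\|+\|z'\|\lesssim\sqrt{m_k\delta_k}+|h|R^{p-1}.$$

We show that also $\|z\|+\|z'\|\gtrsim R^{\nu-2}h^2$. If $|h|\le R/4$, then $s,s'\in[R/4,2R]$, and this follows from (16) applied to $z-z'=h(c'(s')-c'(s))$.

If $|h|>R/4$, then, up to errors $O(R^{\nu+1})$,

$$z=(s'^\nu-s^\nu-\nu s^{\nu-1}h)y_\nu,\qquad z'=(s'^\nu-s^\nu-\nu s'^{\nu-1}h)y_\nu.$$

These two homogeneous polynomials have no common zero with $s\ne s'$. Indeed, such a zero would require $s'=-s$ and $\nu$ odd, and then the first polynomial equals $2(\nu-1)s^\nu\neq0$. Compactness in $(s/R,s'/R)$ gives $\|z\|+\|z'\|\gtrsim R^\nu$ for small $r$. This suffices, because $|h|\lesssim R$.

Combining the upper and lower bounds yields

$$|h|\lesssim R^{1-\nu/2}(m_k\delta_k)^{1/4}+R^{p-\nu+1}.$$

The selected intervals cover $[R/2,\,0.9R]$, and $\sum\delta_k\lesssim R^{2p}$. Summing and applying Hölder's inequality, we obtain

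$$1\lesssim X^{1/4}+X^{1/2},\qquad X=NK^2R^{2(p-\nu)}.$$

This proves (8).

**Sharpness.** Take a sequence from Theorem 2.1(a). By (14), the limiting eigenvalues of $A_kH(x_{k+1})$ are among $0$, $1$ and $2-1/w_i<1.76$. The eigenvalues of $A_kH(x_k)$ are at most $1$ for $k\geq1$.

In the coordinates (11), $f(x)=\varphi(s)+\kappa^2\ell^4(\|\rho\|^2/2+o(1))$. Together with (13), this shows that the ratio of the decrease of $f$ to $\nabla f^TA_k\nabla f$ has the limiting values

$$\frac{gh_i+(\rho_i^2-\rho_{1-i}^2)/2}{\rho_i^2/\mu_i+V_ih_i^2}\approx0.86,\ 0.79.$$

So the sequence is eventually admissible. Also, $\|F(x_k)\|\sim\|a\|\,\|x_k\|^p$, since $\kappa\ell^2=o(|s|^p)$. By Theorem 2.1(a), halving an error $R$ takes $N=K=O(R^{-\lambda})$ steps. As $3\lambda=2(p-\nu)$, the bound (8) is attained. ∎

## 4 Results for Test Problems

The statements in this section are proved; they are not results of experiments.

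**A problem that the Gauss-Newton method cannot solve.** Let

$$F(\xi,\eta)=\bigl(\eta-\xi^2,\ \ \xi^6-(\eta-\xi^2)^2\bigr).$$

The origin is the only zero, the valley is $\eta=\xi^2$, and $\nu=2$, $p=6$, $\theta=1$. By Theorem 2.1(a), the method (2)-(3) converges from an open set, with

$$\|x_k\|\sim(C_*k)^{-3/8},\qquad C_*=\tfrac83\gamma\,(3/2)^{1/3}\approx1.460.$$

The Gauss-Newton step is defined when $\xi_k\ne0$. With $r_k=\eta_k-\xi_k^2$ and $h_k=\xi_{k+1}-\xi_k$, it reads

$$h_k=-\frac{\xi_k^6+r_k^2}{6\xi_k^5},\qquad r_{k+1}=-h_k^2.$$

Hence $|h_k|\ge|\xi_k|/6$ and $|\xi_{k+1}|\le7|h_k|$. It follows that

$$|h_kh_{k+1}|\ge\frac{|h_k|^5}{6|\xi_{k+1}|^5}\ge\frac1{6\cdot7^5}.$$

Thus every Gauss-Newton sequence either fails to converge or breaks down at a point that is not the solution.

**The Rosenbrock function.** Let $F=(\omega(\eta-\xi^2),\,1-\xi)$, the two-dimensional block of the test problem in [1], and let $\omega\to\infty$. Dividing $F$ by $\omega$ and multiplying $A_k$ by $\omega^2$ leaves the points $x_k$ unchanged. After this scaling,

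$$c(s)=(s,s^2),\qquad\kappa=2,\qquad \ell=\Bigl(\frac{1-s}{4g\omega^2}\Bigr)^{1/3},$$

and $\varepsilon=O(\omega^{-1/3})$ on compact subsets of $s<1$.

Fix $s_0<\bar s<1$, and start from (11) with $Y\in U$. Lemmas 3.2 and 3.3 give

$$\int_{s_k}^{s_{k+1}}\frac{ds}{\ell}=h_{k\bmod2}+O(\chi^k+\omega^{-1/3})$$

as long as $s_k\le\bar s$, where $h_0,h_1$ are again the steps of the cycle. Summing, we find that the method (2)-(3) reaches $\xi=\bar s$ after

$$K\sim\frac{3\cdot4^{1/3}}{2\gamma}\Bigl[(1-s_0)^{2/3}-(1-\bar s)^{2/3}\Bigr]\omega^{2/3}$$

iterations. The leading constant is about $4.98$.

For the unscaled function, (17) gives $\omega(\xi_{k+1}-\xi_k)^2\lesssim\sqrt{m_k\delta_k}$, with a constant depending only on $\beta$ and $\sigma$. By Hölder's inequality, every admissible run of (6)-(7) that starts with $f(x_0)=O(1)$ and makes the same passage has $NK^2\gtrsim\omega^2$.

Both examples show that the successive method can make steady progress while $A_k$ is far from the inverse operator. In the first, it converges although the exact inverse never leads to convergence.
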